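# Shortlist, Merge, Screen: The Compute–Latency Trade-off of Test-Time Scaling with a Pairwise Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study test-time scaling with a generator that is correct with probability at least $p$ and a pairwise judge that prefers a correct answer to an incorrect one with probability at least $1/2+\Delta$. Compute is the number of judge calls, and latency is the number $r$ of parallel rounds. Let $K=1/p$ and $L=\log(1/\delta)$. We show that the optimal worst-case compute for failure probability $\delta$ is
$$
\frac{L}{\Delta^2}\,\max\Big\{K,\ (K^2L)^{1/r},\ (K^4L)^{1/(r+1)}\Big\},
$$
up to factors polynomial in $r$ and $\log(K/\Delta)$. The algorithm needs no transitivity, while the lower bound holds for transitive judges. It follows that (1) for fixed $p,\Delta,r$, the best failure probability with $T$ calls is $\exp(-\Theta(T^{r/(r+1)}))$, and (2) about $3+\log L/\log K$ rounds match fully sequential selection up to logarithmic factors. When the judge is reliable only on average over opponents, we prove the same characterization with the maximum replaced by $\max\{K,(KL)^{1/r}\}$.

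## 1 Introduction

A language model can be made more reliable by sampling many answers and asking a judge to compare them in pairs. Chen et al. (2025) gave this procedure a formal model. Each sampled answer is correct with probability at least $p$, and the judge has advantage $\Delta$ whenever exactly one of the two answers is correct. Its other preferences are arbitrary and may be cyclic. They account for two costs, the total number of calls and the number of rounds that must run one after another. We ask: *How much compute does a given reliability require when only $r$ rounds are available?*

The knockout tournament of Chen et al. takes about $\log_2(KL)$ rounds and $KL^2/\Delta^2$ calls. For fixed $p$ and $\Delta$, its guarantee with $T$ calls is therefore $\exp(-\Omega(\sqrt T))$. For totally ordered items and constant noise, Leucci and Liu (2018) need only $O(KL+L\log L)$ comparisons, again with a tournament of logarithmic depth. Selection in few rounds has been studied mostly for total orders and moderate confidence (Valiant, 1975; Reischuk, 1985; Braverman et al., 2019). To our knowledge, three points have remained open: (1) the best decay of the failure probability for any fixed number of rounds; (2) how the rounds should be shared between finding a rare correct answer and gaining confidence in it; and (3) whether cyclic preferences make either task harder.

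**Table 1.** Judge calls needed for failure probability $\delta$, in units of $L/\Delta^2$. Each entry is both an upper and a lower bound, up to factors polynomial in $r$ and $\log(K/\Delta)$.

| Rounds | Pairwise advantage (Assumption 1) | Average advantage (Assumption 2) |
|---|---|---|
| $1$ | $K^2L$ | $KL$ |
| $2$ | $\max\{KL^{1/2},\,K^{4/3}L^{1/3}\}$ | $\max\{K,\,(KL)^{1/2}\}$ |
| $3$ | $\max\{K^{2/3}L^{1/3},\,KL^{1/4}\}$ | $\max\{K,\,(KL)^{1/3}\}$ |
| $r$ | $\max\{K,\,(K^2L)^{1/r},\,(K^4L)^{1/(r+1)}\}$ | $\max\{K,\,(KL)^{1/r}\}$ |

We resolve all three, with the rates in Table 1. Our algorithm first builds independent shortlists in at most two rounds. It then merges them through a zero-sum game and screens the resulting pool. The main difficulty is to choose pivots that eliminate almost every candidate when preferences may be cyclic. We handle it with a generalization bound for the *records* of a random tournament (Lemma 1). For the lower bound, we hide the correct answers among several layers of decoys and then make every heavily tested answer incorrect. Appendix A discusses related work, and Appendices B–E contain the proofs.

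## 2 Problem Formulation

An instance consists of a distribution $\mu$ over answers, a set of correct answers, and a judge $P$ with $P(x,y)+P(y,x)=1$. A *candidate* is an independent draw from $\mu$. A call on two candidates $x,y$ reports that $x$ wins with probability $P(x,y)$, independently of all other calls. The algorithm learns about candidates only through these calls.

Throughout, $p\in(0,1/2]$, $\Delta\in(0,1/4]$ and $\delta\in(0,1/e]$ are known, $K=1/p$ and $L=\log(1/\delta)$. The letters $c,C$ and the $O(\cdot)$ notation refer to universal constants.

**Assumption 1 (Pairwise advantage; Chen et al., 2025, Assumption 2.1).** A candidate is correct with probability at least $p$, and $P(x,y)\ge1/2+\Delta$ whenever $x$ is correct and $y$ is incorrect.

**Rounds and compute.** An $r$-round algorithm submits $r$ batches of calls and then returns a candidate. Each batch may depend on earlier outcomes and on internal randomness. Let $T_r$ be the least $T$ for which some $r$-round algorithm always makes at most $T$ calls and fails with probability at most $\delta$ on every instance satisfying Assumption 1. Our lower bounds treat generation as free. Define
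$$
\Phi_r(L)=\max\Big\{K,\ (K^2L)^{1/r},\ (K^4L)^{1/(r+1)}\Big\}.
$$

**Three regimes.** Both bounds use the following functions $s=s(B)$ and $w=w(B)$ of a normalized budget $B\ge K$.

| Budget | $s(B)$ | $w(B)$ |
|---|---|---|
| $B\ge K^2$ | $0$ | $B/K^2$ |
| $K^{4/3}\le B<K^2$ | $1$ | $B^3/K^4$ |
| $K\le B<K^{4/3}$ | $2$ | $B^4/K^4$ |

In every regime, $1\le w<B$ and
$$
wB^{\,r-s-1}=\min\{B^r/K^2,\ B^{r+1}/K^4\}.\tag{1}
$$
For $B=\Phi_r(L)$, this quantity is at least $L$, with equality if $B>K$. Since $L\ge1$ and $w<B$, it follows that $r\ge s+1$.

Identity (1) describes the schedule of our algorithm. It spends $s$ rounds on search. One more round reaches failure probability $e^{-w}$, and each further round multiplies the exponent by $B$.

## 3 Selection Primitives

### 3.1 Duels and Records

A *duel* is the majority vote of an odd number of parallel calls on one pair. It is an *upset* if an incorrect candidate beats a correct one. By Hoeffding's inequality, $O(\Delta^{-2}\log(1/\rho))$ calls make the upset probability at most $\rho$. Unless stated otherwise, we take $\rho=c/K^2$ for a sufficiently small $c$.

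A *round robin* on an ordered list plays one duel on every pair. Reading the list in order, call a member a *record* if it beats all earlier records. The last record is the *champion*.

**Lemma 1 (Records).** Let $\nu$ be any distribution over answers. Run round robins on $m$ independent lists, each consisting of $\ell$ independent draws from $\nu$.

1. If a list contains a correct member and has no upset, its champion is correct.
2. The expected number of records in a list is at most $\log_2\ell+3$.
3. A fresh draw from $\nu$ beats all records of all $m$ lists with probability at most $(3/4)^m+4/(m\ell)$.

For $m\gtrsim\log\ell$, the bound in part 3 has the same order as the chance of beating the maximum of $m\ell$ totally ordered samples. It holds even though the judge may be cyclic and different lists are never compared.

### 3.2 Shortlists

**Algorithm 1: Shortlist$(B)$.** Put $g=\lceil B/K\rceil$ and $a=\lceil4K/g\rceil$. A *group* is a list of $g$ fresh candidates.

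- If $s=0$, return $\lceil4K\rceil$ fresh candidates.
- If $s=1$, run round robins on $a$ groups and return their champions.
- If $s=2$, put $m=\max\{g^2,\lceil2\log B\rceil\}$ and $\ell=\lceil\sqrt B/m\rceil$, and proceed as follows.
  1. In round one, run round robins on $a$ groups to obtain champions $x_1,\dots,x_a$. Also form $m$ blocks of $\ell$ new groups each, and run a round robin on every whole block.
  2. In each block, list the $\ell$ group champions. Let $\Pi$ consist of the records of these $m$ lists. All duels needed for this step have already been played.
  3. In round two, duel every $x_i$ against every member of $\Pi$, and run a round robin on $\Pi$.
  4. Return the champion of $\Pi$ together with every $x_i$ that beat all of $\Pi$.

When $s=2$, the algorithm aborts if $|\Pi|>50m(\log_2\ell+3)$ or if more than $250a/\sqrt B$ of the $x_i$ survive. It then returns one arbitrary candidate.

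**Lemma 2 (Shortlists).** Under Assumption 1, Shortlist$(B)$ uses $s$ rounds, $O(K)$ candidates and $O(B\log^2K)$ duels. It returns a nonempty list of length $O(\sqrt{B/w})=O(K)$, which contains a correct candidate with probability at least $9/10$.

### 3.3 Merging and Screening

**Algorithm 2: Merge.** The input is $2W$ independent shortlists.

1. Run a round robin on their union. Put $G_{xy}=1$ if $x$ beat $y$, $G_{xy}=-1$ if $y$ beat $x$, and $G_{xx}=0$.
2. Let $\mathcal C$ be the set of probability vectors with all entries at most $1/W$. Find $\pi\in\mathcal C$ such that $\sigma^\top G\pi\le0$ for every $\sigma\in\mathcal C$.
3. Return a maximizer of $(G\pi)_x$.

Since $G$ is skew-symmetric, $\pi$ exists by the minimax theorem and can be found by linear programming. The cap $1/W$ limits the influence of a few upsets.

**Lemma 3 (Merging).** For $W\ge5$, Merge returns an incorrect candidate with probability at most $e^{-W/2}$.

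Call a pool of $n$ candidates *clean* if at most $n/16$ of them are incorrect. A clean pool of size one consists of a correct candidate.

**Algorithm 3: Screen$(n',Z)$.** Each member of the pool plays its own $400Z/n'$ duels, with $\rho=1/32$, against uniformly random members. A duel against itself is a fair coin. Keep the $n'$ members with the most wins.

**Lemma 4 (Screening).** Suppose that the pool is clean, its size $n$ satisfies $16n'\le n\le Z/256$, and $n'$ divides $Z$. Then the new pool is clean with probability at least $1-e^{-Z}$.

## 4 The Compute–Latency Trade-off

### 4.1 Upper Bound

Write $\langle x\rangle$ for the least power of $16$ that is at least $x$.

**Algorithm 4: Shortlist–Merge–Screen.** Put $B=\Phi_r(L)$, $Z=\langle256L\rangle$ and $W=\min\{Z,\langle4096w\rangle\}$.

1. Run $2Z$ copies of Shortlist$(B)$ in parallel.
2. Merge them in batches of $2W$, obtaining a pool of size $Z/W$.
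3. While the pool has size $n>1$, apply Screen$(\max\{1,n/\langle B\rangle\},Z)$.
4. Return the remaining candidate.

**Theorem 1 (Upper bound).** Under Assumption 1, Algorithm 4 uses at most $r$ rounds, generates $O(KL)$ candidates, and fails with probability at most $\delta$. Its number of calls gives
$$
T_r\le C\,(r+\log^3K)\,\frac{L\,\Phi_r(L)}{\Delta^2}.
$$

**Remark.** For fixed $p$ and $\Delta$, a single round already gives the $\exp(-\Omega(\sqrt T))$ guarantee that Chen et al. (2025) obtain with logarithmically many rounds. Two rounds improve it to $\exp(-\Omega(T^{2/3}))$.

### 4.2 Lower Bound

**Theorem 2 (Lower bound).** There is a universal $\delta_0>0$ such that, for all $\delta\le\delta_0$ and $r\ge1$,
$$
T_r\ge\frac{cL}{\Delta^2}\max\left\{K,\ \frac{\Phi_r(L)}{r^2\log(K/\Delta)}\right\}.
$$
The hard instances have at most six ordered classes of answers. The higher class wins with probability $1/2+\Delta$, and calls within a class are fair coins.

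For fixed $p$ and $r$, the term $(K^2L)^{1/r}$ dominates as $L\to\infty$. The gap between the two theorems does not depend on $\delta$, so we obtain the following.

**Corollary 1 (Optimal scaling law at fixed latency).** Fix $p$, $\Delta$ and $r$. As $T\to\infty$, the smallest worst-case failure probability achievable with $T$ calls in $r$ rounds is $\exp(-\Theta(T^{r/(r+1)}))$.

**Remark.** We have $\Phi_r(L)=K$ exactly when $r\ge3+\log L/\log K$. Beyond that point, further rounds save at most logarithmic factors. Since the hard instances are transitive, cyclic preferences cost no more than the factors separating Theorems 1 and 2.

## 5 Average-Advantage Extension

Chen et al. (2025) also analyze a one-round league under an assumption that tolerates systematic errors on individual pairs. Let $b(x)=\mathbb E_{y\sim\mu}P(x,y)$.

**Assumption 2 (Average advantage; Chen et al., 2025, Assumption 3.1).** For some unknown $v$, every incorrect answer has $b(x)\le v$, and $\mu\{x:b(x)\ge v+\Delta\}\ge p$.

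Let $T'_r$ be the analogue of $T_r$ under Assumption 2, and put $\Phi'_r(L)=\max\{K,(KL)^{1/r}\}$.

**Theorem 3 (Average advantage).** For all $\delta\le\delta_0$ and $r\ge1$,
$$
\frac cr\cdot\frac{L\,\Phi'_r(L)}{\Delta^2}\ \le\ T'_r\ \le\ C\,r^2(r+\log K)\,\frac{L\,\Phi'_r(L)}{\Delta^2}.
$$

Corollary 1 therefore holds under either assumption. The dependence on $K$ is milder here because a random opponent is already informative. Under Assumption 1, the algorithm may first have to find informative opponents.

## 6 Limitations and Future Work

Our bounds leave factors polynomial in $r$ and $\log(K/\Delta)$ undetermined, and we have not optimized the constants. The algorithms need $p$ and $\Delta$ as inputs. As in Chen et al. (2025), repeated calls on a pair are independent. Natural next questions are the trade-off for unknown parameters and for judges whose errors persist under repetition.

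## Appendix A Related Work

### A.1 Selection at high confidence

Leucci and Liu (2018) reduce approximate minimum selection to $\Theta(L)$ independent searches at constant confidence. Our independent shortlists follow their reduction. With numerical rewards and unrestricted adaptivity, Grossman and Moshkovitz (2016) and Gong and Sellke (2023) determine the fixed-budget cost of finding a good arm among infinitely many. The idea of forcing a rare failure by degrading frequently sampled arms comes from the lower bound of Gong and Sellke. Lemma 5 develops a version for batches of comparisons. Our screening steps are variants of median elimination (Even-Dar et al., 2006).

### A.2 Selection in few rounds

Round robins within groups go back to Valiant (1975), and sampled pivots to Reischuk (1985). Noisy versions under ordering assumptions are studied by Braverman et al. (2016, 2019) and Agarwal et al. (2017). Records are the pivots of quick-select, which Acharya et al. (2018) analyze for adversarial comparators, and Lemma 1(2) is the standard halving argument. The equilibrium in Merge is a capped version of the maximal lottery (Fishburn, 1984), also called the von Neumann winner (Dudík et al., 2015).

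Layered hard instances appear in Gopi et al. (2020). Their Theorem 1.6 states a lower bound of $\Omega(K^{1+1/(2^r-1)}/3^r)$ for randomized selection with adversarial comparators. It is derived from the task of finding the vertex that beats all others in a random tournament on $K$ vertices. Sampling vertices uniformly makes that task a special case of ours, and the exponents agree for $r\le2$. For $r\ge3$, however, Theorem 1 solves the task with $O(K\log^3K)$ queries at constant confidence. The task therefore does not obey such a bound when the tournament is fixed in advance. Our proofs do not use their result.

## Appendix B Selection Primitives

### B.1 Proof of Lemma 1

*Part 1.* The first correct member beats all earlier records, so it is a record. Every later record beats it and is therefore correct.

*Part 2.* By exchangeability, we may fix the tournament and take the order to be uniformly random. Let $S_i$ be the set of members that beat the first $i$ records, with $S_0$ the whole list. The next record is the earliest member of $S_i$, which is uniform in $S_i$ given the previous records. A uniform member of $S_i$ loses to $(|S_i|-1)/2$ others on average. Hence $\mathbb E|S_i|\le\ell2^{-i}$. The expected number of records is thus at most $\sum_{i\ge0}\min\{1,\ell2^{-i}\}\le\log_2\ell+3$.

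*Part 3.* Let $D(y,x)$ be the probability that $y$ beats $x$ in a duel, so that $D(y,x)+D(x,y)=1$. Let $h(x)$ be the probability that $x$ beats all records of one random list $y_1,\dots,y_\ell$. We must bound $\int h^m\,d\nu$.

Let $R_j$ be the set of records before position $j$. Decomposing according to the first record that beats $x$ gives
$$
1-h(x)=\sum_{j=1}^{\ell}\Pr\big(x\text{ beats all of }R_j,\ \ y_j\text{ beats all of }R_j,\ \ y_j\text{ beats }x\big).
$$
Condition on $y_j=y$. The set $R_j$ is independent of $y_j$ and is a subset of the records. The first two events therefore have probabilities at least $h(x)$ and $h(y)$. The third is independent of both. Thus
$$
1-h(x)\ge\ell\int D(y,x)\,\big(h(x)+h(y)-1\big)_+\,d\nu(y).
$$
Let $E=\{h\ge3/4\}$ and $f(x)=\int_ED(y,x)\,d\nu(y)$. For $x\in E$, we obtain $h(x)\le1-\ell f(x)/2\le e^{-\ell f(x)/2}$.

The set $E_t=\{x\in E:f(x)\le t\}$ satisfies
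$$
\tfrac12\nu(E_t)^2=\iint_{E_t\times E_t}D(y,x)\,d\nu(y)\,d\nu(x)\le t\,\nu(E_t),
$$
so $\nu(E_t)\le2t$. With $\alpha=m\ell/2$, we conclude that
$$
\int h^m\,d\nu\le(3/4)^m+\int_0^\infty\alpha e^{-\alpha t}\,\nu(E_t)\,dt\le(3/4)^m+\frac2\alpha.\qquad\blacksquare
$$

### B.2 Proof of Lemma 2

Any $4K$ or more fresh candidates include a correct one, except with probability at most $e^{-4}<1/50$. This proves the case $s=0$.

For $s\ge1$, we have $g\le2B/K\le2K$ and $a\le6K/g\le6K^2/B$. The $a$ groups use $O(K)$ candidates and at most $ag^2\le12B$ duels. When $s=1$, the list has length $a=O(K^2/B)=O(\sqrt{B/w})$.

Now let $s=2$. Since $B^{3/2}\le K^2$, we have $g^2\le4\sqrt B$. Hence $m=O(\sqrt B)$ and $\sqrt B\le m\ell=O(\sqrt B)$. The blocks use $m\ell g=O(K)$ candidates and at most
$$
m(\ell g)^2=(m\ell)^2g^2/m=O(B)
$$
duels. Round two is played only if $|\Pi|=O(m\log K)$, and $m=O(g^2\log K)$. It therefore uses at most $a|\Pi|+|\Pi|^2=O(B\log^2K)$ duels. The list has length at most $1+250a/\sqrt B=O(K^2/B^{3/2})=O(\sqrt{B/w})$.

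Let $\nu$ be the law of a group champion. A group champion is determined by duels inside its group. The champions are therefore independent draws from $\nu$, and the duels between them are fresh. By Lemma 1(3), if we ignore aborts, each $x_i$ survives with probability at most $(3/4)^m+4/\sqrt B\le5/\sqrt B$. Together with Lemma 1(2), Markov's inequality bounds the probability of each kind of abort by $1/50$.

For $s\in\{1,2\}$ there are $O(K^2)$ duels. For small enough $c$, an upset thus occurs with probability at most $1/50$. Outside these at most four bad events, one of the $a$ champions is correct by Lemma 1(1), which settles $s=1$. For $s=2$, if $\Pi$ has a correct member, its champion is correct. Otherwise a correct $x_i$ beats all of $\Pi$. In both cases the list contains a correct candidate. $\blacksquare$

### B.3 Proof of Lemma 3

By Hoeffding's inequality, the union has at least $W$ correct members, except with probability $e^{-0.64W}$.

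Let $k=O(K)$ bound the list lengths, and put $j=\lceil W/8\rceil$. The union has at most $16jk\le(16k)^j$ members. The probability that some incorrect member beats $j$ correct ones is at most
$$
(16k)^j\binom{16jk}{j}\rho^j\le(256e\,k^2\rho)^j\le e^{-8j}\le e^{-W}
$$
for small enough $c$. The two failure probabilities sum to at most $e^{-W/2}$. Assume that neither failure occurs. Then, under any vector in $\mathcal C$, the correct members beaten by a given incorrect member have total mass at most $1/8$.

Write $\pi=\pi_++\pi_-$ for the parts on correct and incorrect members, and let $\gamma$ be the mass of $\pi_-$. There are at least $W$ correct members. We can therefore add a nonnegative vector $\eta$ of mass $\gamma$, supported on them, so that $\sigma=\pi_++\eta\in\mathcal C$. Since $\pi_+^\top G\pi_+=0$,
$$
0\ge\sigma^\top G\pi=\eta^\top G\pi_++\sigma^\top G\pi_-\ge-\gamma(1-\gamma)+\tfrac34\gamma.
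$$
Hence $\gamma\le1/4$. Every incorrect $x$ then has
$$
(G\pi)_x\le\gamma-(1-\gamma)+\tfrac14<0.
$$
Since $\pi^\top G\pi=0$, the largest coordinate of $G\pi$ is nonnegative. It thus belongs to a correct member. $\blacksquare$

### B.4 Proof of Lemma 4

The expected win rates in the pool average $1/2$, so at least $n/6$ members have rate at least $0.4$. Every incorrect member has rate at most $1/16+1/32<0.1$. Call a member *misjudged* if it is of the first kind and has empirical rate at most $1/4$, or if it is incorrect and has empirical rate above $1/4$.

These events are independent. Each has probability at most $e^{-0.045t}$, where $t=400Z/n'$. More than $n'/16$ of them occur with probability at most $2^ne^{-1.125Z}\le e^{-Z}$.

Otherwise at least $n/6-n'/16\ge n'$ members have empirical rate above $1/4$. Every incorrect member that is kept is then misjudged, so the new pool is clean. $\blacksquare$

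## Appendix C Upper Bound

**Proof of Theorem 1.**

*Rounds.* Since $Z\le4096L$, identity (1) shows that the first pool has size
$$
n_0=Z/W\le\max\{1,L/w\}\le B^{r-s-1}.
$$
Hence at most $r-s-1$ screening rounds follow the $s$ shortlist rounds and the merging round.

*Correctness.* The merges are independent and $W\ge256$. By Lemma 3, the first pool fails to be clean with probability at most $2^{n_0}e^{-Wn_0/32}\le e^{-Z/64}$. All pool sizes are powers of $16$ and at most $Z/256$, so Lemma 4 applies to every screening round. The total failure probability is at most $e^{-Z/64}+Ze^{-Z}\le2e^{-4L}\le\delta$.

*Cost.* The shortlists use $O(KL)$ candidates and $O(LB\log^2K)$ duels. The merges use $O(n_0W^2B/w)=O(LB)$ duels, because $W=O(w)$. Each of these duels takes $O(\Delta^{-2}\log K)$ calls. A screening round uses at most $400Z\langle B\rangle=O(LB)$ duels of $O(\Delta^{-2})$ calls each. Summing gives the bound. $\blacksquare$

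## Appendix D Lower Bound

### D.1 Hard instances

Each candidate $x$ has a rank $c_x\in\{0,\dots,4\}$ and an independent fair bit $u_x$. Rank $4$ is called *top* and has probability $2p$. A candidate is correct if it is top and its bit is $1$. Let $\bar u_x$ be the indicator of this event.

Put $\lambda=\log\frac{1+2\Delta}{1-2\Delta}\le5\Delta$. Certain pairs of ranks are declared *sensitive*, and the log-odds that $x$ beats $y$ are
$$
\theta_0(c_x,c_y)+\lambda\,(\bar u_x-\bar u_y)\,\mathbf 1\{(c_x,c_y)\text{ is sensitive}\}.\tag{2}
$$
We use two families.

- In a *layered* instance, $\theta_0(c,c')=\lambda\operatorname{sign}(c-c')$, and a pair is sensitive if both ranks are top.
- In the *flat* instance, the only ranks are $0$ and $4$, $\theta_0=0$, and a pair is sensitive if at least one rank is top.

Both satisfy Assumption 1. The flat instance also satisfies Assumption 2, since its average win rates are $1/2+\Delta(1-p)$ and $1/2-\Delta p$.

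Our choice of instance will depend only on the parameters. It therefore suffices to bound the failure probability of each deterministic algorithm with at most $T$ calls. Numbering candidates by first use, we may assume that it works on $M=2T+1$ candidates drawn in advance. Let $\pi$ now denote the law of their rank vector $c$.

### D.2 A change of measure

A *disguise of length $s$* consists of a law $\pi'$ for $c$ and caps $k_1,\dots,k_s$. Under the disguise, $c\sim\pi'$, and the calls in round $t\le s$ have log-odds $\theta_0(c_x\wedge k_t,\,c_y\wedge k_t)$, which ignore the bits. Define two counts.

- $A$ is the number of calls in the first $s$ rounds that are sensitive or whose value of $\theta_0$ is changed by the cap.
- $V$ is the number of sensitive calls in round $s+1$.

**Lemma 5 (Demotion).** Let $n\ge1$, $B\ge2$, $w\ge1$, $0\le s\le r$ and $\Delta^2T\le nB$. Suppose that a disguise of length $s$ satisfies
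$$
\mathrm{KL}(\pi'\|\pi)\le n\qquad\text{and}\qquad\Delta^2\,\mathbb EA\le n.
$$
If $s<r$, suppose also that $\Delta^2\,\mathbb EV\le nw$ and $wB^{r-s-1}\le n$. Then the algorithm fails with probability at least $e^{-22(r-s+1)n}$.

**Proof.** Put $q=r-s$, $d_0=1$, and $d_j=wB^{j-1}$ for $j\ge1$.

*The reference law $Q$.* Draw $c\sim\pi'$ and independent fair bits $z$. Play the first $s$ rounds under the disguise. For $j=1,\dots,q$, once batch $s+j$ is submitted, flag every unflagged top candidate that appears in more than $d_j/\Delta^2$ sensitive calls of that batch. Call this set $H_j$. Set the bits of its members to $0$, and answer the batch according to (2) with the current bits.

Finally, flag the output if it is still unflagged, call this set $H_{q+1}$, and set its bit to $0$. Let $H=\bigcup_jH_j$, and let $U$ be the final bit vector.

Each call involves two candidates, so the hypotheses give
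$$
\mathbb E_Q|H_1|\le2n,\qquad|H_j|\le2n/d_{j-1}\quad(2\le j\le q+1).\tag{3}
$$
For the set $H_{q+1}$, this uses $d_q\le n$.

*Comparison with the true law $\mathbb P$.* The set $H$ is determined by $c$ and the transcript $\omega$. The output is incorrect whenever the bits vanish on $H$. Each such bit vector equals $U$ for exactly $2^{|H|}$ vectors $z$. Hence
$$
\mathbb P(\text{failure})\ge\mathbb E_Q\left[2^{-|H|}\,\frac{\pi(c)}{\pi'(c)}\,\frac{\mathbb P(\omega\mid c,U)}{Q(\omega\mid c,z)}\right].
$$
Jensen's inequality and (3) yield
$$
-\log\mathbb P(\text{failure})\le n+2(q+1)n\log2+\mathbb E_Q\log\frac{Q(\omega\mid c,z)}{\mathbb P(\omega\mid c,U)}.\tag{4}
$$

For a call $e$, let $\theta_e$ be its log-odds under $Q$, and let $\theta'_e$ be the value of (2) with bits $U$. Let $\xi_e$ be its outcome minus its conditional mean under $Q$. The function $\log(1+e^\theta)$ has second derivative at most $1/4$. Therefore, on every transcript,
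$$
\log\frac{Q(\omega\mid c,z)}{\mathbb P(\omega\mid c,U)}\le\sum_e\xi_e(\theta_e-\theta'_e)+\frac18\sum_e(\theta_e-\theta'_e)^2.\tag{5}
$$

*The quadratic term.* In the first $s$ rounds, only the calls counted by $A$ contribute, each at most $(2\lambda)^2/8$. Their expected total is at most $12.5n$.

A call in round $s+i$ contributes at most $\lambda^2/8$. It contributes only if it is sensitive and involves a top candidate in some $H_j$ with $j>i$. Each such candidate appears in at most $\sum_{1\le i<j}d_i/\Delta^2\le2d_{j-1}/\Delta^2$ of these calls. By (3), there are at most $4qn/\Delta^2$ of them in total. The quadratic term thus has mean at most $12.5(q+1)n$.

*The linear term.* Let $\theta^\circ_e$ be the value of (2) with the bits current at call $e$. Given $c$ and $z$, the difference $\theta_e-\theta_e^\circ$ is determined before the call is answered. Hence $\sum_e\xi_e(\theta_e-\theta^\circ_e)$ has mean zero.

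Let $X_{x,j}$ be the number of wins of $x$ in sensitive calls before round $s+j$, minus the sum of their conditional means. Because (2) is linear in the bits,
$$
\sum_e\xi_e(\theta^\circ_e-\theta'_e)=\lambda\sum_{j=1}^{q+1}\sum_{x\in H_j}z_x\mathbf 1\{c_x=4\}\,X_{x,j}.
$$
Let $V_j$ count the sensitive calls before round $s+j$. Orthogonality of martingale increments gives $\sum_x\mathbb E_QX_{x,j}^2\le\mathbb E_QV_j/2$.

The quantity $\Delta^2\mathbb E_QV_j$ is at most $n$ for $j=1$, at most $n+nw$ for $j=2$, and at most $nB$ for $j\ge3$. In every case it is at most $2nd_{j-1}$. By Cauchy–Schwarz and (3), the term with index $j$ has mean at most
$$
5\Delta\sqrt{\mathbb E_Q|H_j|\cdot\mathbb E_QV_j/2}\le5\sqrt2\,n.
$$

The right side of (4) is therefore at most $n+(2\log2+12.5+5\sqrt2)(q+1)n\le22(q+1)n$. $\blacksquare$

### D.3 Proof of Theorem 2

Take $\delta_0=e^{-69}$. Unless stated otherwise, $\pi'=\pi$.

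**A bound for every $r$.** Use the flat instance and disguise all $r$ rounds. The outcomes are then fair coins independent of $c$, so $\mathbb EA\le4pT$. Put $n=L/23$. If $\Delta^2T\le nK/4$, Lemma 5 with $B=K$ gives failure probability at least $e^{-22n}>\delta$. Hence
$$
T_r\ge\frac{KL}{92\Delta^2}.\tag{6}
$$

**Reduction to three cases.** Now put $n=L/(23(r+1))$, and note that $(23(r+1))^{1/r}\le46$. If $n<1$, then $r\ge3$ and $\Phi_r(L)\le46K$, so (6) suffices. Otherwise let $B=\Phi_r(n)\ge\Phi_r(L)/46$. If $B\le8K$, then (6) suffices again.

Assume that $B>8K$, and let $s=s(B)$ and $w=w(B)$. By (1), $wB^{r-s-1}=n$ and $s<r$. Put $\kappa=100\,r\log(K/\Delta)$, and suppose that
$$
\Delta^2T\le\frac{nB}{40\kappa}.\tag{7}
$$
In each regime, we give a layered instance and a disguise of length $s$ that satisfy the hypotheses of Lemma 5. The failure probability is then at least $e^{-22(r+1)n}>\delta$. So (7) fails for $T=T_r$, which proves the theorem.

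**Case $s=0$.** Use ranks $0$ and $4$. The first batch is fixed, so $\mathbb EV\le4T/K^2$. By (7), $\Delta^2\mathbb EV\le nB/K^2=nw$.

**Case $s=1$.** Use ranks $0$, $1$ and $4$, with $\Pr(c_x\ge1)=\tau=2K/B\in(2p,1)$. Take the cap $k_1=1$. A call counted by $A$ joins a top candidate to one of rank at least $1$. Thus $\mathbb EA\le4p\tau T=8T/B$.

Given the capped ranks and the first-round outcomes, candidates are top independently, each with probability at most $2p/\tau=B/K^2$. Hence $\mathbb EV\le TB^2/K^4$. By (7), $\Delta^2\mathbb EA\le n$ and $\Delta^2\mathbb EV\le nw$.

**Case $s=2$.** Here $8K<B<K^{4/3}$, so $K>512$. Use all five ranks, with $\tau_i=\Pr(c_x\ge i)$ given by
$$
\tau_4=2p,\qquad\tau_3=\frac{4K}{B^{3/2}},\qquad\tau_2=\frac{4\sqrt B}{K},\qquad\tau_1=\tau_2+\frac KB.
$$
These satisfy $4p\le\tau_3\le\tau_2$ and $\tau_1\le5K/B<1$.

Call $x$ *exposed* if it has more than $1/(\kappa\Delta^2)$ first-round calls against opponents of rank at least $1$. Define $\pi'$ by drawing from $\pi$ and lowering every exposed top candidate to rank $3$. This leaves the law of $c\wedge3$ unchanged. Take the caps $k_1=2$ and $k_2=3$.

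*The divergence.* Condition on the set of candidates of rank at least $1$, which determines who is exposed. Under both laws, the ranks are then independent. Each exposed member of this set contributes
$$
\frac{\tau_3}{\tau_1}\log\frac{\tau_3}{\tau_3-2p}\le\frac{4p}{\tau_1},
$$
and all other candidates contribute zero. The expected number of exposed members is at most $2\kappa\Delta^2\tau_1^2T$. Hence
$$
\mathrm{KL}(\pi'\|\pi)\le8\kappa p\tau_1\Delta^2T\le40\kappa\Delta^2T/B\le n.
$$

*Round one.* A call counted by $A$ has both ranks at least $2$ and one rank at least $3$. The expected number of these calls is at most $2\tau_2\tau_3T=32T/B$.

*Round two.* Let $a=c\wedge2$. Let $F_x$ be the number of second-round calls involving $x$, which is a function of the first-round outcomes.

Fix $(a_y)_{y\ne x}$ such that $x$ is unexposed. Changing $a_x$ from $2$ to $1$ affects at most $1/(\kappa\Delta^2)$ first-round calls and changes each log-odds by $\lambda$. As in (5), the log-likelihood ratio of $a_x=2$ to $a_x=1$ is at most $25/(8\kappa)\le1/2$ plus a sum with one term per affected call. Given $a_x=2$, these terms are independent, centered, and of range $\lambda$. By Hoeffding's inequality, the log-likelihood ratio exceeds $1$ with probability at most $e^{-\kappa/50}$. Therefore, with the other coordinates still fixed,
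$$
\mathbb E[F_x\mid a_x=2]\le e\,\mathbb E[F_x\mid a_x=1]+Te^{-\kappa/50}.
$$

Since $n=B^{r+1}/K^4\le B^{r-2}$, condition (7) gives $M\le(K/\Delta)^{2r}=e^{\kappa/50}$. Average over the other coordinates and sum over $x$. Using $\Pr(a_x=2)=\tau_2$, $\Pr(a_x=1)=K/B$ and $\sum_xF_x\le2T$, we obtain
$$
\sum_x\mathbb E\big[F_x\mathbf 1\{a_x=2,\ x\text{ unexposed}\}\big]\le\frac{2e\,\tau_2BT}{K}+\tau_2T\le\frac{7\tau_2BT}{K}.
$$

A second-round call counted by $A$ joins a top candidate $x$ to a candidate $y$ of rank at least $3$. Given $a$ and the first-round outcomes, the ranks are independent. The candidate $x$ is top with probability $(2p/\tau_2)\mathbf 1\{a_x=2,\ x\text{ unexposed}\}$, and $c_y\ge3$ with probability at most $\tau_3/\tau_2=K^2/B^2$. The expected number of these calls is thus at most
$$
\frac{2p}{\tau_2}\cdot\frac{K^2}{B^2}\cdot\frac{7\tau_2BT}{K}=\frac{14T}{B}.
$$
Together with round one, this gives $\Delta^2\mathbb EA\le46\Delta^2T/B\le n$.

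*Round three.* Given $c\wedge3$ and the outcomes of the first two rounds, candidates are top independently, each with probability at most $2p/\tau_3\le B^{3/2}/K^2$. Hence $\mathbb EV\le TB^3/K^4$, and $\Delta^2\mathbb EV\le nB^4/K^4=nw$. $\blacksquare$

## Appendix E Average-Advantage Extension

**Proof of Theorem 3.**

*Lower bound.* Bound (6) uses the flat instance, so it also holds for $T'_r$. Put $n=L/(23(r+1))$ and $B=\Phi'_r(n)\ge\Phi'_r(L)/46$. If $B=K$, then (6) suffices.

Otherwise $n=B^r/K>1$. Use the flat instance with $s=0$ and $w=B/K$. If $\Delta^2T\le nB/4$, then $\Delta^2\mathbb EV\le4p\Delta^2T\le nw$. Lemma 5 then gives failure probability greater than $\delta$. Hence $T'_r>nB/(4\Delta^2)$.

*Algorithm.* Put $B=\Phi'_r(L)$ and $\varepsilon=\Delta/(4r)$. Let $h_1$ and $R$ be the least elements of $\{1,3,9,\dots\}$ that are at least $KL/B$ and $B$, respectively. Set $h_{j+1}=\max\{1,h_j/R\}$. Then $h_1\le3L$ and $h_1\le R^{r-1}$.

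Start with $n_0=\lceil72KL\rceil$ candidates. In round $j$, estimate $b(x)$ for each of the $n_{j-1}$ remaining candidates from
$$
t_j=\big\lceil\varepsilon^{-2}\big(\log(2en_{j-1}/h_j)+4L/h_j\big)\big\rceil
$$
calls against fresh draws. Keep the $n_j=2h_j-1$ candidates with the highest estimates. Stop after the first round with $h_j=1$. This takes at most $\min\{r,2L\}$ rounds.

*Correctness.* By Hoeffding's inequality and a union bound, at least $h_j$ estimates in round $j$ are off by more than $\varepsilon$ with probability at most
$$
\big(2en_{j-1}e^{-2t_j\varepsilon^2}/h_j\big)^{h_j}\le e^{-4L}.
$$
By a Chernoff bound, the initial pool has at least $36L\ge3h_1$ members with $b\ge v+\Delta$, except with probability $e^{-9L}$. These failure probabilities sum to at most $\delta$. Assume that none of the failures occurs.

Suppose that round $j$ starts with at least $3h_j$ members satisfying $b\ge v'$. At least $2h_j$ estimates are then at least $v'-\varepsilon$, so every kept member has such an estimate. Hence at least $h_j$ kept members satisfy $b\ge v'-2\varepsilon$. Since $h_j\ge3h_{j+1}$ before the last round, induction shows that the output satisfies $b\ge v+\Delta-2r\varepsilon>v$. It is therefore correct.

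*Cost.* In every round, $n_{j-1}/h_j=O(B)$. Moreover, $h_j\log(2en_{j-1}/h_j)$ is $O(L\log K)$ for $j=1$ and at most $2n_{j-1}=O(L)$ for $j\ge2$. Hence
$$
\sum_jn_{j-1}t_j=O\big(\varepsilon^{-2}BL\,(r+\log K)\big).\qquad\blacksquare
$$
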